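\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\setlist[enumerate]{label={(\roman*)},topsep=3pt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{A Two-Fold Product Space Reformulation That Solves the Heron Problem for Axis-Parallel Boxes in Almost Linear Time}
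\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Heron problem asks for a point of a constraint set that minimizes the sum of the distances to given targets. We treat the case commonly used to test splitting algorithms: the targets are axis-parallel boxes, and the constraint is another such box or a Euclidean ball. If the input consists of $N$ numbers of magnitude at most $U$, we solve it to additive accuracy $\eps$ by a randomized algorithm with $N^{1+o(1)}\log^{O(1)}(NU/\eps)$ expected arithmetic operations. No separation, uniqueness or conditioning assumption is made. The same bound holds for minimizing over a box any sum of Euclidean norms of affine expressions in which each entry involves a single variable, and for computing the proximity operator of such a sum. This covers the group lasso penalty with arbitrarily overlapping groups. The proof uses a reformulation in two copies of the space, where the problem becomes submodular, and reduces it to polylogarithmically many minimum cost flows.

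\paragraph{\small Keywords} Product space reformulation $\cdot$ Generalized Heron problem $\cdot$ Resolvent of a sum $\cdot$ Overlapping group lasso $\cdot$ Submodularity $\cdot$ Minimum cost flow
\paragraph{\small MSC\,2020:} 90C25 $\cdot$ 90B85 $\cdot$ 90C35 $\cdot$ 49M27 $\cdot$ 68Q25
\end{abstract}

\section{Introduction}

Two basic tasks concerning maximally monotone operators $A_1,\ldots,A_r$ are to find a zero of their sum and to evaluate its resolvent $J_{\gamma\sum_i A_i}:=(\Id+\gamma\sum_iA_i)^{-1}$. Splitting algorithms usually address them in a product space. Pierra's construction \cite{Pierra} takes $r$ copies of the underlying space. Campoy \cite{Campoy} showed that $r-1$ copies are enough, and this number is minimal for frugal resolvent splittings \cite{MT,Ryu}.

The aim of such reductions is to solve problems with many terms efficiently. However, the number of copies only governs the cost of an iteration. In this work we study the total cost, for the problem on which the convex experiments of \cite{Campoy} are run. This is the \emph{generalized Heron problem}
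\begin{equation}\label{p:Heron}
\begin{array}{rl}
\text{Min} & \sum_{i=1}^{r-1}\omega_i\, d_{\Omega_i}(x)\\[2pt]
\text{s.t.} & x\in\Omega_r,
\end{array}
\end{equation}
where $\omega_i>0$ and $d_{\Omega_i}$ is the Euclidean distance to $\Omega_i\subseteq\R^n$. In \cite[Section~6.1]{Campoy} the targets $\Omega_1,\ldots,\Omega_{r-1}$ are axis-parallel hypercubes and $\Omega_r$ is a ball. Instances of this kind have also been used to test subgradient \cite{MNS}, majorization-minimization \cite{ChiLange} and primal-dual methods \cite{BH}.

The known guarantees for sums of distances or norms pay a polynomial factor either in the accuracy or in the size. First-order methods have cheap iterations, but their general bounds are polynomial in $1/\eps$. The method of \cite{CMMP} for a sum of $m$ Euclidean norms solves about $m^{1/3}\eps^{-8/3}$ least squares problems. Interior point methods depend on $\log(1/\eps)$, but their bound on the number of Newton steps grows with the square root of the number of terms \cite{XY}. An important exception is the unconstrained problem with singleton targets, which Cohen, Lee, Miller, Pachocki and Sidford \cite{CLMPS} solved to relative accuracy $\eps$ in time $O(rn\log^3(r/\eps))$. Their argument uses that the Hessian has at most one small eigenvalue, a property that fails for boxes.

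The situation is similar for resolvents. A standard example is the proximity operator of the \emph{overlapping group lasso} penalty $\sum_i\omega_i\|x_{G_i}\|$, where $G_i\subseteq\{1,\ldots,n\}$. If any two groups are disjoint or nested, it is a composition of the individual proximity operators \cite{JMOB}; a composition formula of this type also underlies \cite{Campoy}. If the Euclidean norm is replaced by the maximum norm, it can be computed by network flows \cite{MJOB}. For Euclidean norms and general overlaps one resorts to iterative schemes of the kinds described above, see, e.g., \cite{YLY}.

We remove the polynomial factor in both problems. They are treated through the single problem
\begin{equation}\label{p:main}
\underset{x\in X}{\text{Min}}\quad f(x):=\sum_{i=1}^m\big\|(L_ix-c_i)_+\big\|+\sum_{j=1}^n g_j(x_j),
\end{equation}
where $X$ is a compact box, the functions $g_j$ are convex and Lipschitz continuous, and \emph{every row of every matrix $L_i$ has at most one nonzero entry}. A variable may occur in any number of norms, with either sign. Let $N$ be $n$ plus the total number of rows, and let $U$ bound the data and the Lipschitz constants. Our main result, Theorem~\ref{t:main}, solves \eqref{p:main} to additive accuracy $\eps$ by means of $O(\log^7(NU/\eps))$ minimum cost flows. Combined with the flow algorithm of \cite{CKLPPS}, this takes
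\begin{equation}\label{e:time}
N^{1+o(1)}\log^{O(1)}(NU/\eps)
\end{equation}
expected arithmetic operations and evaluations of the $g_j$. For polynomially bounded $U$ and $1/\eps$, this is the cost of reading the input up to a factor $N^{o(1)}$. We know of no earlier bound that is both almost linear in the size and polylogarithmic in the accuracy, either for box targets or for general overlapping groups.

Our approach replaces $x$ by a pair $(x,y)$, whatever the number of terms, and attaches two scalar variables to each norm. The new objective is convex and, after some changes of sign, submodular. The key observation is that a function with both properties can be minimized through logarithmically many subproblems in which prescribed positive variables vary only by a factor of two. Convexity halves the error at each step, while submodularity prevents the variables from falling too far. Three nested applications of this principle, together with a suitable local model of the norms, leave problems that are quadratic up to a constant factor and have a network structure.

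Several ingredients are borrowed. Doubling the variables in order to correct signs is used for inequalities with two variables in \cite{HMNT}. The scalar variables are those of Weiszfeld-type majorization \cite{ChiLange}. Our comparison argument is an inexact form of that of Topkis \cite{Topkis}. Trust regions shaped as boxes were used for matrix scaling in \cite{CMTV}, and our use of local models follows the iterative refinement of \cite{AKPS}. The diagonal scaling of $M$-matrices comes from \cite{AJSS,DS}.

Section~\ref{s:prelim} collects the tools on submodularity, models and flows. The reformulation and the halving principle are presented in Section~\ref{s:PS}, and the main theorem is proved in Section~\ref{s:alg}. Section~\ref{s:app} applies it to the Heron problem and to resolvents. In Section~\ref{s:comp} we exhibit instances with box targets on which the parallel Douglas--Rachford algorithm needs quadratic time.

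\section{Preliminaries}\label{s:prelim}

All norms are Euclidean. We write $t_+:=\max\{t,0\}$ and $t_-:=\max\{-t,0\}$. These operations, the order $\le$, the maximum $\vee$ and the minimum $\wedge$ act on vectors componentwise. A \emph{box} is a product of nonempty closed intervals, possibly reduced to points. Up to the end of Section~\ref{s:alg}, boxes are compact and functions on them are continuous. A point $z\in Q$ is a \emph{$\delta$-minimizer} of $\Phi$ on $Q$ if
\[
\gap(z):=\Phi(z)-\min_Q\Phi\le\delta .
\]

\subsection{Submodular functions}

A function $\Phi$ on a box $Q$ is \emph{submodular} if
\[
\Phi(z\vee w)+\Phi(z\wedge w)\le\Phi(z)+\Phi(w),\quad\forall z,w\in Q.
\]
Functions of a single coordinate are submodular. The property is preserved by sums, by translations and by the reflection $z\mapsto-z$. We will make repeated use of the function
\begin{equation}\label{e:psi}
\psi(\rho,\eta):=\frac{(\rho_+)^2}{2\eta}=\max_{u\ge0}\Big(u\rho-\frac{u^2\eta}{2}\Big),\quad \rho\in\R,\ \eta>0,
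\end{equation}
which is convex by the second expression.

\begin{lemma}\label{l:sub}
Let $a\ne b$ be two coordinates, let $\alpha,u\ge0$ and $c\in\R$, and let $\varphi:\R\to\R$ be convex. Then $z\mapsto\varphi(\alpha z_a-uz_b)$ is submodular, and so is $z\mapsto\psi(\alpha z_a-c,z_b)$ on any box where $z_b>0$.
\end{lemma}
\begin{proof}
By symmetry, the only case to check is $z_a>w_a$ and $z_b<w_b$. The arguments of $\varphi$ at $z\vee w$ and $z\wedge w$ then lie between those at $z$ and $w$, and have the same sum. Thus, the first claim follows from convexity. The second function has the form $p(z_a)q(z_b)$ with $p$ nondecreasing and $q$ nonincreasing, and the required inequality reads $(p(z_a)-p(w_a))(q(z_b)-q(w_b))\ge0$.
\end{proof}

\subsection{Models}

\begin{definition}[Model]\label{d:model}
Let $\Phi$ and $\Psi$ be convex on a box $Q$, let $\theta\in{]0,1]}$ and let $\delta\ge0$. We call $\Psi$ a \emph{$(\theta,\delta)$-model} of $\Phi$ at $z\in Q$ if, for all $w\in Q$,
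\[
\Phi(w)\le\Psi(w)\quad\text{and}\quad\Psi\big(z+\theta(w-z)\big)\le(1-\theta)\Phi(z)+\theta\Phi(w)+\delta .
\]
\end{definition}

A convex function is a $(\theta,0)$-model of itself for every $\theta$. Models with the same $\theta$ can be added term by term, in which case their errors $\delta$ add up.

\begin{lemma}\label{l:model}
Let $\Psi$ be a $(\theta,\delta)$-model of $\Phi$ at $z$, and let $\gap$ refer to $\Phi$ on $Q$.
\begin{enumerate}
\item\label{l:model1} If $z'$ is a $\delta$-minimizer of $\Psi$ on $Q$, then $\gap(z')\le(1-\theta)\gap(z)+2\delta$.
\item\label{l:model2} Suppose that $\Psi$ is submodular. Take $\delta$-minimizers of $\Psi$ on $\{w\in Q:w\ge z\}$ and on $\{w\in Q:w\le z\}$, and let $z'$ be the one with the smaller value of $\Psi$. Then $\gap(z')\le(1-\theta/2)\gap(z)+2\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z^\star$ minimize $\Phi$ on $Q$ and set $w:=z+\theta(z^\star-z)$, so that $\Psi(w)\le\Phi(z)-\theta\gap(z)+\delta$. In \ref{l:model1} we have $\Phi(z')\le\Psi(z')\le\Psi(w)+\delta$, which gives the claim. For \ref{l:model2}, note that $\Psi(z)\le\Phi(z)+\delta$. Hence,
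\begin{align*}
2\Phi(z')&\le\Psi(w\vee z)+\Psi(w\wedge z)+2\delta\\
&\le\Psi(w)+\Psi(z)+2\delta\le2\Phi(z)-\theta\gap(z)+4\delta.\qedhere
\end{align*}
\end{proof}

In both cases, $k$ successive steps from $z^0$ leave a gap of at most $(1-\theta/2)^k\gap(z^0)+4\delta/\theta$.

\subsection{Network flows}

We count arithmetic operations on real numbers at unit cost, including comparisons, square roots and rounding. Fix $N,U\ge2$ and $\eps\in{]0,1[}$, and set
\[
\ell:=\log(NU/\eps).
\]
A number is \emph{moderate} if its absolute value is at most $(NU/\eps)^C$ for a constant $C$. A \emph{tolerance} is a number $\delta\in{]0,1]}$ such that $1/\delta$ is moderate. In each statement below, the exponents of the numbers generated and the constants in $O(\cdot)$ depend only on the corresponding constants of the input. The statements are nested to a fixed depth, so all constants in the main theorem are absolute.

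Boxes will have dimension $O(N)$ and moderate endpoints. An \emph{elementary} term is a convex function of one real argument that can be evaluated in $O(1)$ operations and has a moderate Lipschitz constant on the range of that argument over the box. A \emph{separable} function is a sum of $O(N)$ elementary terms, each depending on one coordinate. All our objectives have moderate Lipschitz constants, so initial gaps are moderate. For constant $\theta$, Lemma~\ref{l:model} therefore reaches any prescribed tolerance in $O(\ell)$ steps, provided that $\delta$ is a small enough tolerance.

\begin{fact}\label{f:flow}
Consider a feasible minimum cost flow problem with $E$ arcs, whose demands, capacities and costs are integers of absolute value at most $V\ge2$. An optimal flow and optimal node potentials can be computed by a randomized algorithm in expected time $E^{1+o(1)}\log^{O(1)}V$.
\end{fact}
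\begin{proof}
See \cite[Theorem~1.1]{CKLPPS} for the flow, which is found with high probability. Potentials are given by shortest path distances in the residual network, for which we use \cite{BNW}. The result can be verified by feasibility and complementary slackness, and the computation is repeated if it fails.
\end{proof}

By a \emph{flow call} we mean one application of Fact~\ref{f:flow} with $O(N\ell)$ arcs and moderate data, together with $O(N\ell)$ further operations. The next lemma belongs to the family of piecewise linear reductions for separable convex optimization; compare with \cite{HS}.

\begin{lemma}\label{l:tension}
Let $\Phi(y)=\sum_e\varphi_e(y_{a_e}-y_{b_e})$ be a sum of $O(N)$ elementary terms on a box $Q\subseteq\R^d$, where $a_e,b_e\in\{0,\ldots,d\}$ and $y_0:=0$. For any tolerance $\delta$, a $\delta$-minimizer of $\Phi$ on $Q$ can be computed with $O(\ell)$ flow calls.
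\end{lemma}
\begin{proof}
Let $y\in Q$ be the current point and let $\tau$ be a small tolerance. Fix a term $\varphi$, with Lipschitz constant $K$ on the range $I$ of its argument, and let $t$ be that argument at $y$. Let $\widehat\varphi$ be the piecewise linear interpolant of $\varphi$ whose nodes are $t$, the endpoints of $I$, and the points $t\pm2^k\tau$ ($k=0,1,\ldots$) lying in $I$. It has $O(\ell)$ pieces, is convex and $K$-Lipschitz, and majorizes $\varphi$. We claim that
\[
\widehat\varphi(t+h)\le\tfrac12\varphi(t)+\tfrac12\varphi(t+2h)+2K\tau\quad\text{whenever }t+2h\in I.
\]
For $|h|<\tau$ this follows from Lipschitz continuity. Otherwise there is a node $t+h'$ with $1\le h'/h\le2$, and the convexity of $\widehat\varphi$ and $\varphi$ gives
\[
\widehat\varphi(t+h)-\varphi(t)\le\frac{h}{h'}\big(\varphi(t+h')-\varphi(t)\big)\le\frac12\big(\varphi(t+2h)-\varphi(t)\big).
\]
So the sum of the interpolants is a model of $\Phi$ at $y$, with $\theta=1/2$ and an error that is a moderate multiple of $\tau$. By Lemma~\ref{l:model}\ref{l:model1}, it suffices to minimize it to a given tolerance with one flow call.

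Up to a constant, the model has the form
\begin{equation}\label{e:PL}
\langle\beta,y\rangle+\sum_k w_k(y_{a_k}-y_{b_k}-t_k)_+,
\end{equation}
with $O(N\ell)$ terms, moderate data and $w_k\ge0$. Round these data and the endpoints of $Q$ down to multiples of $1/D$, where $D$ is a large moderate integer. For each rounded interval $[\underline y_a,\overline y_a]$, add the terms $w(y_a-\overline y_a)_++w(\underline y_a-y_a)_+$, where the integer $w$ exceeds the sum of all the rounded $|\beta_a|$ and $w_k$. The resulting function is again of the form \eqref{e:PL}, and its unconstrained minimizers lie in the rounded box. The projection of such a minimizer onto $Q$ minimizes the model up to a moderate multiple of $1/D$.

Finally, write $w_k(\cdot)_+=\max_{0\le\zeta_k\le w_k}\zeta_k(\cdot)$. The linear programming dual of minimizing \eqref{e:PL} is then to minimize $\sum_kt_k\zeta_k$ subject to
\[
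0\le\zeta_k\le w_k,\qquad \beta_a+\sum_{k:\,a_k=a}\zeta_k-\sum_{k:\,b_k=a}\zeta_k=0\quad(a=1,\ldots,d).
\]
This is a minimum cost flow problem on the nodes $0,\ldots,d$, whose data become integers after multiplication by $D$. Its optimal potentials, normalized by $y_0=0$, give the required minimizer.
\end{proof}

A \emph{$Z$-matrix} is a square matrix with nonpositive off-diagonal entries. The second step of the next proof is the scaling argument of \cite{AJSS}.

\begin{lemma}\label{l:Z}
Let $M$ be a symmetric positive semidefinite $Z$-matrix with $O(N)$ nonzero entries, all moderate, and let $\theta\in{]0,1]}$ be a constant. Let $H$ be twice continuously differentiable with
\[
\theta M\preceq\nabla^2H(z)\preceq M,\quad\forall z\in Q,
\]
where $Q\subseteq\R^d$ is a box on which $\nabla H$ is moderate and computable in $O(N)$ operations. Let $G$ be separable. For any tolerance $\delta$, a $\delta$-minimizer of $H+G$ on $Q$ can be computed with $O(\ell^3)$ flow calls.
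\end{lemma}
\begin{proof}
We say that $v$ \emph{scales} a symmetric $Z$-matrix $M'$ if $v>0$, $M'v\ge0$, and all $v_a$ and $1/v_a$ are moderate. In that case all coefficients are nonnegative in the identity
\begin{equation}\label{e:scale}
\langle M'h,h\rangle=\sum_{a<b}(-M'_{ab})v_av_b\Big(\frac{h_a}{v_a}-\frac{h_b}{v_b}\Big)^2+\sum_a(M'v)_av_a\Big(\frac{h_a}{v_a}\Big)^2 .
\end{equation}

\emph{Step 1.} Suppose that we know a vector $v$ that scales $M':=M+\kappa\Id$, where $\kappa\ge0$. By Taylor's formula,
\[
\Psi(w):=H(z)+\langle\nabla H(z),w-z\rangle+\tfrac12\langle M'(w-z),w-z\rangle+G(w)
\]
is a $(\theta,\kappa(\diam Q)^2)$-model of $H+G$ at $z$. In view of \eqref{e:scale}, Lemma~\ref{l:tension} applies to $\Psi$ in the variables $y_a:=w_a/v_a$. Hence, if $\kappa(\diam Q)^2\le\theta\delta/8$, Lemma~\ref{l:model}\ref{l:model1} produces a $\delta$-minimizer with $O(\ell^2)$ flow calls.

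\emph{Step 2.} Let $\kappa_0:=1+\sum_{a,b}|M_{ab}|$, $\kappa_k:=2^{-k}\kappa_0$ and $M_k:=M+\kappa_k\Id$. The all-ones vector $\one$ scales $M_0$. Suppose that we have a vector that scales $M_k$, and consider
\[
q(w):=\tfrac12\langle M_{k+1}w,w\rangle-\langle\one,w\rangle
\]
on the cube $[-d/\kappa_{k+1},d/\kappa_{k+1}]^d$, which contains its unconstrained minimizer. Since $\frac12M_k\preceq M_{k+1}\preceq M_k$, Step~1 applies to $q$, with $M_k$ in place of $M$ and $\kappa=0$. Thus, $O(\ell^2)$ flow calls give a point $v$ of the cube with
\[
\|M_{k+1}v-\one\|^2\le2\|M_{k+1}\|\,(q(v)-\min q)\le\tfrac14 .
\]
In particular, $M_{k+1}v\ge\frac12\one$. On the other hand,
\[
\langle M_{k+1}v,v_-\rangle=\langle M_{k+1}v_+,v_-\rangle-\langle M_{k+1}v_-,v_-\rangle\le0,
\]
so $v_-=0$. It follows that $(M_{k+1})_{aa}v_a\ge\frac12$, and therefore $1/(4\kappa_0)\le v_a\le d/\kappa_{k+1}$. Hence $v$ scales $M_{k+1}$, with bounds that do not depend on the previous vector. After $O(\ell)$ rounds, $\kappa_k$ is small enough for Step~1.
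\end{proof}

\section{Two-fold product space reformulation}\label{s:PS}

Throughout Sections~\ref{s:PS} and~\ref{s:alg} we consider problem \eqref{p:main} under the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} Each $L_i$ has at least one row, and each row has at most one nonzero entry, given together with its position. The total number of rows plus $n$ is at most $N$.
\item\label{A2} The entries of all $L_i$ and $c_i$ lie in $[-U,U]$, and $X=X_1\times\cdots\times X_n\subseteq[-U,U]^n$ is a box.
\item\label{A3} Each $g_j$ is convex and $U$-Lipschitz on $X_j$, and can be evaluated in $O(1)$ operations.
\end{enumerate}
We write $g(x):=\sum_jg_j(x_j)$. Note that $\|v\|=\|(v,-v)_+\|$, so terms $\|L_ix-c_i\|$ are covered by doubling the rows.

\subsection{A submodular equivalent problem}

Let $L_i^+$ and $L_i^-$ be the entrywise positive and negative parts of $L_i$, and define
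\[
\rho_i(x,y):=L_i^+x-L_i^-y-c_i,\quad (x,y)\in\R^n\times\R^n.
\]
Thus, the increasing rows read the first copy of the variable and the decreasing rows read the second one. Set $\mu:=\eps/N$, $R:=2NU^2$ and
\[
Q:=X\times(-X)\times[\mu,R]^m\times[-R,-\mu]^m .
\]
We write the points of $Q$ as $z=(x,-y,s,-t)$. The first $2n$ coordinates are called \emph{locations} and the last $2m$ are called \emph{scales}.

\begin{theorem}[Two-fold product space reformulation]\label{t:PS}
Define $\Phi:Q\to\R$ by
\[
\Phi(z):=g(x)+g(y)+\sum_{i=1}^m\left(\frac{\|\rho_i(x,y)_+\|^2}{2s_i}+\frac{s_i}{2}+\frac{\|\rho_i(y,x)_+\|^2}{2t_i}+\frac{t_i}{2}\right).
\]
This function has the following properties.
\begin{enumerate}
\item\label{t:PS1} There is a separable function $G$ such that
\begin{equation}\label{e:Phi}
\Phi(z)=G(z)+\sum_e\psi\big(\sigma_e\alpha_ez_{a_e}-c_e,\ \sigma_ez_{b_e}\big).
\end{equation}
The sum has at most $2N$ terms, $\sigma_e\in\{-1,1\}$, $0\le\alpha_e\le U$, $|c_e|\le U$, $a_e$ is a location, and $b_e$ is a scale with $\sigma_ez_{b_e}\in[\mu,R]$ on $Q$.
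\item\label{t:PS2} $\Phi$ is convex and submodular, and has a moderate Lipschitz constant.
\item\label{t:PS3} If $z$ is an $\eps$-minimizer of $\Phi$ on $Q$, then $(x+y)/2$ is an $\eps$-minimizer of $f$ on $X$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:PS1}: Take $G(z):=g(x)+g(y)+\frac12\sum_i(s_i+t_i)$. Consider a row $\alpha x_j-c$ of $L_ix-c_i$. The corresponding entry of $\rho_i(x,y)$ is $|\alpha|x_j-c$ if $\alpha\ge0$, and $|\alpha|(-y_j)-c$ otherwise. Together with $s_i$, it gives a term with $\sigma_e=1$. The entry of $\rho_i(y,x)$ is $-|\alpha|(-y_j)-c$ if $\alpha\ge0$, and $-|\alpha|x_j-c$ otherwise. Together with $t_i=-(-t_i)$, it gives a term with $\sigma_e=-1$.

\ref{t:PS2}: Convexity follows from \eqref{e:psi}. The terms with $\sigma_e=1$ are submodular by Lemma~\ref{l:sub}, and those with $\sigma_e=-1$ are reflections of such terms. The Lipschitz bound holds because $1/\mu$ is moderate.

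\ref{t:PS3}: Let $x^\star$ minimize $f$ on $X$ and let $d_i:=\|(L_ix^\star-c_i)_+\|\le R$. Taking $x=y=x^\star$ and $s_i=t_i=\max\{\mu,d_i\}$, we find that
\[
\min_Q\Phi\le2f(x^\star)+m\mu\le2f(x^\star)+\eps .
\]
Now let $z\in Q$ and $\bar x:=(x+y)/2$. The average of $\rho_i(x,y)$ and $\rho_i(y,x)$ is $L_i\bar x-c_i$. The inequality $d^2/(2s)+s/2\ge d$, together with the convexity of $g$ and of $v\mapsto\|v_+\|$, yields $\Phi(z)\ge2f(\bar x)$. If $z$ is an $\eps$-minimizer, we conclude that $2f(\bar x)\le2f(x^\star)+2\eps$.
\end{proof}

\begin{remark}
Unlike the reformulations in \cite{Campoy,Pierra}, this one imposes no diagonal constraint, since averaging the two copies at the end suffices. There is no conflict with the lower bound of $r-1$ copies in \cite{MT}. That bound concerns schemes that access arbitrary operators through their resolvents, whereas we use the coordinate structure of the terms.
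\end{remark}

\subsection{The halving principle}

Let $T$ be a set of coordinates. We call a box \emph{$T$-narrow} if, for each $a\in T$, its $a$th interval is contained in $[t/2,t]$ for some $t>0$.

\begin{lemma}[Halving]\label{l:half}
Let $F$ be convex and submodular on a box $B$, and suppose that $z_a>0$ for all $z\in B$ and $a\in T$. Let $z^0$ be the largest point of $B$. For $k=0,1,2,\ldots$, let $z^{k+1}$ be a $\delta$-minimizer of $F$ on the $T$-narrow box
\[
B_k:=\big\{z\in B:\ z\le z^k,\ \ z_a\ge z^k_a/2\ \text{ for all }a\in T\big\}.
\]
Then $\gap(z^k)\le2^{-k}\gap(z^0)+(k+2)\delta$, where $\gap$ refers to $F$ on $B$.
\end{lemma}
\begin{proof}
Let $w^k$ minimize $F$ on $\{z\in B:z\le z^k\}$ and set $\nu_k:=F(w^k)$. Then $\nu_0=\min_BF$, and $\nu_k\le\nu_{k+1}$ because $z^{k+1}\le z^k$.

The point $w^k\vee z^{k+1}$ lies between $z^{k+1}$ and $z^k$, so it belongs to $B_k$ and its value is at least $F(z^{k+1})-\delta$. By submodularity,
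\[
\nu_{k+1}\le F(w^k\wedge z^{k+1})\le F(w^k)+F(z^{k+1})-F(w^k\vee z^{k+1})\le\nu_k+\delta .
\]
Hence $\nu_k\le\nu_0+k\delta$.

Since $w^k_a>0$ for $a\in T$, the midpoint of $z^k$ and $w^k$ also belongs to $B_k$. By convexity, $F(z^{k+1})\le\frac12(F(z^k)+\nu_k)+\delta$. Therefore,
\[
F(z^{k+1})-\nu_{k+1}\le\tfrac12\big(F(z^k)-\nu_k\big)+\delta,
\]
and so $F(z^k)-\nu_k\le2^{-k}\gap(z^0)+2\delta$. The result follows by adding the two bounds.
\end{proof}

Thus, if $F$ has a moderate Lipschitz constant, minimizing it to a tolerance reduces to $O(\ell)$ minimizations, to another tolerance, on $T$-narrow sub-boxes. The number of coordinates in $T$ plays no role.

\section{Minimization in almost linear time}\label{s:alg}

We first construct a model of $\psi$ that is valid when its second argument changes by at most a factor of two. The first argument is unrestricted, so it may change sign. In the Heron problem, this corresponds to crossing the hyperplane that carries a face of a target.

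\begin{lemma}\label{l:psi}
Let $\rho\in\R$ and $\eta,\tau>0$. Consider $\psi$ on any box that contains $(\rho,\eta)$ and is contained in $\R\times[\eta/2,2\eta]$.
\begin{enumerate}
\item\label{l:psi1} If $\rho\le\tau$, then $(\rho',\eta')\mapsto(\rho'_+)^2/\eta$ is a $(1/16,2\tau^2/\eta)$-model of $\psi$ at $(\rho,\eta)$.
\item\label{l:psi2} If $\rho>0$, set $u:=\rho/\eta$ and $\chi(\xi):=u\xi^2/(\rho/4+\xi_-)$. Then $\chi$ is twice continuously differentiable with
\begin{equation}\label{e:chi}
\chi''(\xi)=\frac{2u(\rho/4)^2}{(\rho/4+\xi_-)^3},
\end{equation}
and $(\rho',\eta')\mapsto u\rho'-u^2\eta'/2+\chi(\rho'-u\eta')$ is a $(1/16,0)$-model of $\psi$ at $(\rho,\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta:=1/16$.

\ref{l:psi1}: The function majorizes $\psi$ because $\eta'\ge\eta/2$. Since $((1-\theta)\rho+\theta\rho')_+\le\tau+\theta\rho'_+$ and $\eta'\le2\eta$, its value at the intermediate point is at most
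\[
\frac{2\tau^2}{\eta}+\frac{2\theta^2(\rho'_+)^2}{\eta}\le\frac{2\tau^2}{\eta}+8\theta^2\psi(\rho',\eta')\le\frac{2\tau^2}{\eta}+\theta\psi(\rho',\eta').
\]
This is enough, as $\psi(\rho,\eta)\ge0$.

\ref{l:psi2}: Formula \eqref{e:chi} follows by differentiating on each half-line; the first two derivatives match at $0$. In particular, $\chi$ is convex. Set $\xi:=\rho'-u\eta'$. Writing the variable in \eqref{e:psi} as $u+\lambda$, we obtain
\[
\psi(\rho',\eta')=u\rho'-\frac{u^2\eta'}{2}+E_{\eta'}(\xi),\quad\text{where}\quad E_{\eta'}(\xi):=\max_{\lambda\ge-u}\Big(\lambda\xi-\frac{\lambda^2\eta'}{2}\Big).
\]
At $(\rho,\eta)$ the linear part equals $\psi(\rho,\eta)$ and $\xi$ vanishes. Moreover, $E_{\eta'}$ is nonincreasing in $\eta'$. It therefore suffices to prove that
\begin{equation}\label{e:sandwich}
E_{\eta/2}(\xi)\le\chi(\xi)\quad\text{and}\quad\frac{\chi(\theta\xi)}{\theta}=\frac{u\xi^2}{4\rho+\xi_-}\le E_{2\eta}(\xi),\quad\forall\xi\in\R.
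\end{equation}
Explicitly,
\[
E_{\eta/2}(\xi)=\begin{cases}u\xi^2/\rho,&\xi\ge-\rho/2,\\ u(|\xi|-\rho/4),&\xi<-\rho/2,\end{cases}
\qquad
E_{2\eta}(\xi)=\begin{cases}u\xi^2/(4\rho),&\xi\ge-2\rho,\\ u(|\xi|-\rho),&\xi<-2\rho.\end{cases}
\]
On the quadratic pieces, \eqref{e:sandwich} follows by comparing denominators. On the linear pieces it follows, respectively, from $(|\xi|-\rho/4)(|\xi|+\rho/4)\le\xi^2$, and from
\[
(|\xi|-\rho)(|\xi|+4\rho)=\xi^2+3\rho|\xi|-4\rho^2\ge\xi^2\quad\text{for }|\xi|\ge2\rho.\qedhere
\]
\end{proof}

\begin{proposition}\label{p:narrow}
Let $\Phi$ and $Q$ be as in Theorem~\ref{t:PS}. Let $Q'\subseteq Q$ be a box on which each $s_i$ and each $t_i$ varies by at most a factor of two. For any tolerance $\delta$, a $\delta$-minimizer of $\Phi$ on $Q'$ can be computed with $O(\ell^5)$ flow calls.
\end{proposition}
\begin{proof}
\emph{Step 1: a submodular model.} Let $z\in Q'$ be the current point and let $\tau$ be a small tolerance. For each term $e$ in \eqref{e:Phi}, denote the arguments of $\psi$ by $(\rho_e,\eta_e)$ at $z$, and by $(\rho'_e,\eta'_e)$ at a variable point $w\in Q'$. Call $e$ \emph{active} if $\rho_e>\tau$. We apply Lemma~\ref{l:psi}\ref{l:psi2} to the active terms and Lemma~\ref{l:psi}\ref{l:psi1} to the others, and we keep $G$. This gives a $(1/16,4N\tau^2/\mu)$-model of $\Phi$ at $z$ on $Q'$, of the form
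\[
\Psi(w)=\widetilde G(w)+H(w),\qquad H(w):=\sum_{e\text{ active}}\chi_e(\xi_e(w)).
\]
Here $\widetilde G$ is separable, $u_e:=\rho_e/\eta_e>0$ is moderate, and
\[
\xi_e(w):=\rho'_e-u_e\eta'_e=\sigma_e\big(\alpha_e(w_{a_e}-z_{a_e})-u_e(w_{b_e}-z_{b_e})\big).
\]
By \eqref{e:chi}, $0<\chi_e''\le8/\mu$. Since $\chi_e'(0)=0$, the gradient of $H$ is moderate on $Q'$. By Lemma~\ref{l:sub}, $\Psi$ is submodular. According to Lemma~\ref{l:model}\ref{l:model2}, it is enough to show that $\Psi$ can be minimized to any tolerance, with $O(\ell^4)$ flow calls, on each of the boxes $\{w\in Q':w\ge z\}$ and $\{w\in Q':w\le z\}$.

\emph{Step 2: halving the displacements.} On either of these two boxes, use the coordinates
\[
p_a:=\tau/U+|w_a-z_a|>0.
\]
This change of variables is a translation, composed in the second case with the reflection of all coordinates. It preserves convexity and submodularity. Lemma~\ref{l:half}, with $T$ the set of locations, reduces the task to $O(\ell)$ minimizations on boxes $B$ where $p_a$ varies by at most a factor of two for each location $a$. It remains to show that Lemma~\ref{l:Z} applies on such a box.

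\emph{Step 3: the Hessian is stable on $B$.} Fix an active term and drop its index. Define
\[
\Gamma(w):=\rho+(\rho'-\rho)_- .
\]
The difference $\rho'-\rho=\sigma\alpha(w_a-z_a)$ does not change sign on $B$. Hence, either $\Gamma\equiv\rho$, or $\Gamma=(\rho-\alpha\tau/U)+\alpha p_a$ throughout $B$. As $\rho>\tau\ge\alpha\tau/U$, in both cases we have
\[
\Gamma_0\le\Gamma\le2\Gamma_0\ \text{ on }B,\quad\text{where }\Gamma_0:=\min_B\Gamma\ge\rho.
\]
Next, $\xi=(\rho'-\rho)-u(\eta'-\eta)$ and $|u(\eta'-\eta)|\le u\eta=\rho$. Thus $|\xi_--(\rho'-\rho)_-|\le\rho$, which gives
\[
\frac{\Gamma_0}{8}\le\frac{\Gamma}{8}\le\frac{\rho}{4}+\xi_-\le\frac{5\Gamma}{4}\le\frac{5\Gamma_0}{2}.
\]
The ratio of the outer bounds is $20$. By \eqref{e:chi},
\[
\frac{k}{8000}\le\chi''(\xi(w))\le k,\quad\forall w\in B,\qquad\text{where }k:=\frac{64u\rho^2}{\Gamma_0^3}\le\frac{64}{\mu}.
\]
Restoring the indices, let $M$ be the symmetric matrix of the quadratic form
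\[
h\mapsto\sum_{e\text{ active}}k_e(\alpha_eh_{a_e}-u_eh_{b_e})^2 .
\]
It is a positive semidefinite $Z$-matrix with $O(N)$ nonzero entries, all moderate, and $M/8000\preceq\nabla^2H\preceq M$ on $B$. Lemma~\ref{l:Z} now minimizes $\Psi$ on $B$ with $O(\ell^3)$ flow calls, as required.
\end{proof}

\begin{theorem}[Sums of norms with one variable per row]\label{t:main}
Let $N,U\ge2$ and $\eps\in{]0,1[}$, and suppose that \ref{A1}--\ref{A3} hold. Computing an $\eps$-minimizer of problem \eqref{p:main} reduces deterministically to $O(\ell^7)$ flow calls, where $\ell=\log(NU/\eps)$. Consequently, a randomized algorithm finds an $\eps$-minimizer in an expected number of $N^{1+o(1)}\ell^{O(1)}$ operations.
\end{theorem}
\begin{proof}
By Theorem~\ref{t:PS}, it suffices to find an $\eps$-minimizer of the convex and submodular function $\Phi$ on $Q$. Apply Lemma~\ref{l:half} with $T$ the set of the coordinates $s_1,\ldots,s_m$. This leads to $O(\ell)$ minimizations on boxes $Q_1\subseteq Q$ where each $s_i$ varies by at most a factor of two.

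For each $Q_1$, apply Lemma~\ref{l:half} to the function $z\mapsto\Phi(-z)$ on $-Q_1$. The last $m$ coordinates are now $t_1,\ldots,t_m$. They are positive, and we take them as $T$. This leads to $O(\ell)$ minimizations of $\Phi$ on boxes $Q'\subseteq Q_1$ where each $t_i$ also varies by at most a factor of two.

Proposition~\ref{p:narrow} solves each of these $O(\ell^2)$ problems with $O(\ell^5)$ flow calls. By Fact~\ref{f:flow}, the expected cost of one call is $(N\ell)^{1+o(1)}\ell^{O(1)}=N^{1+o(1)}\ell^{O(1)}$.
\end{proof}

\section{Application to the Heron problem and to resolvents}\label{s:app}

From now on, boxes may be unbounded. A box is given by the list of its finite endpoints, with their coordinates.

\begin{theorem}[Generalized Heron problem]\label{t:Heron}
Let $\Omega_1,\ldots,\Omega_{r-1}\subseteq\R^n$ be axis-parallel boxes, and let $\Omega_r$ be an axis-parallel box or a closed Euclidean ball. Suppose that the weights, the finite endpoints and, in the case of a ball, its radius and the coordinates of its center have absolute value at most $U\ge2$. Let $N$ be $n+r$ plus the number of finite endpoints, and let $\eps\in{]0,1[}$. Then a point of $\Omega_r$ whose value in \eqref{p:Heron} exceeds the minimum by at most $\eps$ can be computed in an expected number of $N^{1+o(1)}\log^{O(1)}(NU/\eps)$ operations.
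\end{theorem}
\begin{proof}
If the $j$th interval of $\Omega_i$ has endpoints $a_{ij}\le b_{ij}$, then
\[
d_{\Omega_i}(x)^2=\sum_{j:\,b_{ij}<+\infty}\big((x_j-b_{ij})_+\big)^2+\sum_{j:\,a_{ij}>-\infty}\big((a_{ij}-x_j)_+\big)^2 .
\]
After discarding any target equal to $\R^n$, the objective $f$ of \eqref{p:Heron} thus has the form \eqref{p:main}, with $g=0$, one row for each finite endpoint, and data bounded by $U^2$.

Suppose first that $\Omega_r$ is a box. The projection onto $[-U,U]^n$ maps $\Omega_r$ into itself and does not increase any $d_{\Omega_i}$. So we can apply Theorem~\ref{t:main} with $X:=\Omega_r\cap[-U,U]^n$.

Now let $\Omega_r$ be the ball with center $q$ and radius $R_0$, and let $f^\star:=\min_{\Omega_r}f$. Set $v(x):=\|x-q\|-R_0$, $X:=[-2U,2U]^n\supseteq\Omega_r$ and $K:=\sum_i\omega_i$. For any $\lambda\in[0,K]$, Theorem~\ref{t:main} provides an $\eps/2$-minimizer $x_\lambda$ of $f+\lambda v$ on $X$. It satisfies
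\begin{equation}\label{e:lag}
f(x_\lambda)+\lambda v(x_\lambda)\le f^\star+\eps/2 .
\end{equation}
Since $f$ is $K$-Lipschitz, we may take $x_K:=q$, so that $v(x_K)\le0$. If $v(x_0)\le0$, we return $x_0$. Otherwise, $O(\ell)$ bisection steps give $\lambda_1<\lambda_2$ such that
\[
v_1:=v(x_{\lambda_1})>0\ge v_2:=v(x_{\lambda_2})\quad\text{and}\quad\lambda_2-\lambda_1\le\frac{\eps}{2U}.
\]
Choose $\beta\in[0,1]$ with $\beta v_1+(1-\beta)v_2=0$, and set $x:=\beta x_{\lambda_1}+(1-\beta)x_{\lambda_2}$. Then $x\in\Omega_r$ by the convexity of $v$. From \eqref{e:lag} and $|v_2|\le R_0\le U$ we deduce that
\[
f(x)\le f^\star+\frac\eps2+(\lambda_2-\lambda_1)(1-\beta)|v_2|\le f^\star+\eps.\qedhere
\]
\end{proof}

For the hypercubes and the ball in \cite[Section~6.1]{Campoy} we have $N=O(rn)$. The theorem also covers geometric medians of data whose entries are missing or only known to lie in intervals, when each datum is represented by the box of its possible values.

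We now turn to the resolvent of a sum.

\begin{theorem}[Resolvent of the sum]\label{t:res}
Let $A_i$ be the subdifferential of $x\mapsto\|(L_ix-c_i)_+\|$, for $i=1,\ldots,m$, where \ref{A1} holds and the entries of $L_i$ and $c_i$ lie in $[-U,U]$. Let $\gamma\in{]0,U]}$, $q\in[-U,U]^n$ and $\eps\in{]0,1[}$. Then a point $p$ with
\[
\big\|p-J_{\gamma\sum_{i=1}^mA_i}(q)\big\|\le\eps
\]
can be computed in an expected number of $N^{1+o(1)}\log^{O(1)}(NU/\eps)$ operations.
\end{theorem}
\begin{proof}
The terms of $F(x):=\sum_i\|(L_ix-c_i)_+\|$ are finite and convex, so $\partial F=\sum_iA_i$. Hence, the resolvent at $q$ is the minimizer $p^\star$ of $\gamma F+\frac12\|\cdot-q\|^2$. As $F$ is $NU$-Lipschitz, $p^\star$ belongs to $X:=q+[-NU^2,NU^2]^n$. On this box, the objective satisfies \ref{A1}--\ref{A3} with $2NU^2$ in place of $U$. It is $1$-strongly convex, so an $\eps^2/2$-minimizer given by Theorem~\ref{t:main} lies within distance $\eps$ of $p^\star$.
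\end{proof}

\begin{example}[Overlapping group lasso]
Let $G_1,\ldots,G_m\subseteq\{1,\ldots,n\}$ be arbitrary nonempty groups and let $0<\omega_{ij}\le U$. The penalty
\[
F(x)=\sum_{i=1}^m\Big(\sum_{j\in G_i}\omega_{ij}^2x_j^2\Big)^{1/2}
\]
is obtained by taking the rows $\pm\omega_{ij}x_j$. Theorem~\ref{t:res} computes $\prox_{\gamma F}(q)$ to accuracy $\eps$ within the bound \eqref{e:time}, with $N=n+2\sum_i|G_i|$. The way in which the groups overlap does not enter the bound.
\end{example}

\section{Comparison with parallel splitting}\label{s:comp}

For problem \eqref{p:Heron} with unit weights, the Douglas--Rachford algorithm in the reduced product space \cite[Theorem~5.1]{Campoy} reads
\begin{equation}\label{it:DR}
\begin{aligned}
p_k&=P_{\Omega_r}\Big(\frac1{r-1}\sum_{i=1}^{r-1}x_{i,k}\Big),\\
x_{i,k+1}&=x_{i,k}+\lambda\big(\prox_{\gamma d_{\Omega_i}}(2p_k-x_{i,k})-p_k\big),\quad i=1,\ldots,r-1,
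\end{aligned}
\end{equation}
where $P_{\Omega_r}$ is the projector onto $\Omega_r$. The next result shows that this iteration has no worst-case bound of the form \eqref{e:time}.

\begin{proposition}\label{p:DR}
For every $n\ge2$ there are two instances of \eqref{p:Heron} in $\R^n$, with $r=2n$, $\Omega_r=\R^n$, unit weights, and box targets having $O(n)$ finite endpoints in total, all in $[-1,1]$, with the following property. If \eqref{it:DR} is run on both with the same parameters and starting points, then for every $k<n$ the objective error of $p_k$ exceeds $1/(48n)$ on at least one of them.
\end{proposition}
\begin{proof}
For $j=1,\ldots,n-1$, take the targets $\{x:x_j=x_{j+1}=1\}$ and $\{x:x_j=x_{j+1}=-1\}$. Add the target $\{x:x_1=c\}$, with $c=1/2$ in one instance and $c=-1/2$ in the other.

In the plane, the point $(x_j,x_{j+1})$ is at distance $|x_j-x_{j+1}|/\sqrt2$ from the line through $(1,1)$ and $(-1,-1)$. The sum of its distances to these two points is therefore at least $(8+2(x_j-x_{j+1})^2)^{1/2}$. Hence $c\one$ is optimal, with value $(n-1)\sqrt8$, and
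\[
\gap(x)\ge|x_1-c|+\sum_{j=1}^{n-1}\Big(\sqrt{8+2(x_j-x_{j+1})^2}-\sqrt8\Big).
\]
Suppose that $|x_n-c|\ge1/2$. Then either $|x_1-c|\ge1/4$, or $\sum_j|x_j-x_{j+1}|\ge1/4$. In the second case, Jensen's inequality gives
\[
\gap(x)\ge(n-1)\Big(\sqrt{8+\tfrac{1}{8(n-1)^2}}-\sqrt8\Big)\ge\frac1{48(n-1)}.
\]
In both cases, $\gap(x)>1/(48n)$.

Each proximity operator in \eqref{it:DR} acts on at most two consecutive coordinates and leaves the others unchanged. The only one that depends on $c$ acts on the first coordinate. By induction, the coordinates of index greater than $k$ of $p_k$ and of all $x_{i,k}$ do not depend on $c$. For $k<n$, the last coordinate of $p_k$ is thus the same in both instances, and its distance to one of $\pm1/2$ is at least $1/2$.
\end{proof}

Reaching accuracy $1/(48n)$ on both instances therefore takes at least $n$ iterations of \eqref{it:DR}, that is, $\Omega(n^2)$ resolvent evaluations. Theorem~\ref{t:Heron} achieves it in $n^{1+o(1)}$ expected operations.

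\begin{remark}[Scope of the results]
Our bounds are asymptotic. The constants, the powers of $\ell$ and the overhead of Fact~\ref{f:flow} are large, and we make no claim about practical performance. For singleton targets without constraints, the bound of \cite{CLMPS} is better than ours. Some restriction such as axis-parallelism is to be expected: if the targets are arbitrary half-spaces and $\Omega_r=\R^n$, the minimum in \eqref{p:Heron} is zero exactly when a general system of linear inequalities is feasible.
\end{remark}

\end{document}
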